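# Faster Support Vector Machines in Hilbert Geometries of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Hilbert SVM problem we are given two linearly separable sets of $n$ points in total inside a convex polytope $\Omega\subset\mathbb R^d$, and we seek a separating hyperplane of maximum margin in the Hilbert metric of $\Omega$. When $\Omega$ has $m$ faces, the best published exact algorithms take $O(n\log^2 m)$ time in the plane and $O(nm^3)$ time for fixed $d\ge 3$. We give exact randomized algorithms that take $O(n\log m+m)$ expected time for $d=2$ and $d=3$, and we show that the term $n\log m$ is necessary in the algebraic computation tree model. For simplicial polytopes, we obtain expected time $(n+m)\log^{O(1)}m$ for $d=4$, and $(n+m)L^{O(1)}$ for every fixed $d$ when the coordinates are $L$-bit rationals with $L\ge\log(n+m)$. For arbitrary real input in any fixed dimension, we obtain a bound that is subquadratic in the number of points and facets.

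**2012 ACM Subject Classification** Theory of computation → Computational geometry

**Keywords and phrases** Support vector machines, Hilbert geometry, LP-type problems, parametric search, lower bounds

## 1 Introduction

A linear support vector machine (SVM) classifies data with a hyperplane that stays as far as possible from the training points [15]. Given finite sets $A,B\subset\mathbb R^d$, the *margin* of a hyperplane separating them is its least distance to a point of $A\cup B$. The *SVM problem* asks for a separating hyperplane of largest margin.

We measure distance in the Hilbert metric [18] of a convex polytope $\Omega$ whose interior contains the data. This metric extends the Cayley–Klein model of hyperbolic space to other convex bodies, and it has been used to cluster probability distributions [24]. Let $n=|A|+|B|$, let $m$ be the number of faces of $\Omega$ of all dimensions, and let $F\le m$ be the number of facets.

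The Hilbert SVM problem was introduced by Acharya, Gezalyan, Vanecek, Mount, and Arya [4]. Their main theorem gives running times of $O(n\log^2m)$ in the plane and $O(nm^3)$ for fixed $d\ge3$. In the latter case the vertices of $\Omega$ are taken to be in general position, so $\Omega$ is simplicial. We improve both bounds. Our algorithms are randomized and always correct, and the points need not be in general position.

► **Theorem 1.** *For fixed $d$, the Hilbert SVM problem can be solved exactly within the following expected bounds.*

- *(i) $O(n\log m+m)$ time, if $d=2$ or $d=3$.*
- *(ii) $(n+m)\log^{O(1)}m$ time, if $d=4$ and $\Omega$ is simplicial.*
- *(iii) $(n+m)L^{O(1)}$ bit operations for any $d$, if $\Omega$ is simplicial and its vertices and the points have $L$-bit rational coordinates, where $L\ge\log(n+m)$.*
- *(iv) $O\big(F^{\varepsilon}\,\big((nF)^{1-1/(\lfloor d/2\rfloor+1)}+n+F\big)\big)$ time, for any $d\ge4$ and any fixed $\varepsilon>0$.*

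*In (i)–(iii), $\Omega$ is given by its faces and their incidences. In (iv), its facet inequalities suffice.*

As in [4], time is measured on a real RAM that solves algebraic problems of constant size in constant time. The additive $m$ in (i) is the size of the description of $\Omega$. The planar algorithm of [4] also uses $O(m)$ preprocessing (Section 4.3.1 there), which its stated bound leaves out. The exponent in (iii) depends on $d$.

Our second theorem shows that (i) is optimal whenever $n\ge m/\log m$.

► **Theorem 2.** *Fix $d\ge2$.*

- *(i) For every sufficiently large $m$ there is a polytope in $\mathbb R^d$ with $O(m)$ faces in which finding an optimal hyperplane for $n\ge 4d$ points requires $\Omega(n\log m)$ expected steps in the worst case, for zero-error randomized algebraic computation trees.*
- *(ii) Deciding whether each of $n$ points in $\mathbb R^{d-1}$ is within a given Euclidean distance of one of $m$ sites reduces in linear time to a Hilbert SVM problem in $\mathbb R^d$ with $O(n)$ points and $O(m)$ facets.*

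The multidimensional algorithm of [4] treats each of the $O(m^2)$ vertices of each Hilbert ball as a constraint. We never construct these vertices. We lift $\Omega$ to a cone $C\subset\mathbb R^{d+1}$, where a ball is described by two copies of $C$. Both primitives of an LP-type algorithm then become programs with a constant number of variables and a constant number of constraints of the form "this vector lies in $C$." The cone does not depend on the points or the radius, so one search structure serves all of these programs.

### 1.1 Related Work

The LP-type view of the problem comes from [4]. The closest later work is by Acharya, Gezalyan, and Mount [3], who use Birkhoff's formula [12] to test a given margin by a linear program with about $nF^2$ variables. This approximates the optimum to additive error $\varepsilon$ in time polynomial in $n,F,d,L$, and $\log(1/\varepsilon)$. Their bound is polynomial in the dimension, and ours are not. In fixed dimension, our algorithms are exact and asymptotically faster.

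Several of our tools are adapted from earlier work. Lemma 7 is a version of multidimensional parametric search [22, 23, 25], arranged so that ties in a quasiconvex objective are harmless. Section 4.3 follows Chan's method for linear programming queries [13]. The optimal bound in three dimensions uses the intersection test of Barba and Langerman [8].

The search structure behind Theorem 1(iii) builds on the hierarchies of Macbeath regions of Arya, da Fonseca, and Mount [6] and of Abdelkader and Mount [1, 2]. Its size is bounded one simplex at a time, in the spirit of Vernicos and Walsh's relation between flags and Hilbert volume [28]. It also borrows from cover trees [11], barycentric spanners [7], and the rounding method of Frank and Tardos [16].

Section 2 derives a formula for the distance to a hyperplane. Section 3 reduces the SVM problem to small programs over $C$, and Section 4 solves them. Section 5 proves Theorem 2, and Section 6 lists open questions. Appendix A gives the search structure for bounded precision.

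## 2 Mathematical Preliminaries

Throughout, hidden constants may depend on $d$, and $|\cdot|$ without a subscript is the Euclidean norm of a vector. The sets $A,B\subset\operatorname{int}(\Omega)$ are nonempty and may contain repeated points. We assume that they are strictly separable. Otherwise every separating hyperplane has margin zero, and linear programming detects this and finds one in $O(n)$ time [23]. Put $\sigma_p=1$ for $p\in A$ and $\sigma_p=-1$ for $p\in B$.

### 2.1 The Hilbert Distance

Place the origin in the interior of $\Omega$ and write $\Omega=\{x:\langle f,x\rangle\le1\text{ for all }f\in\mathcal F\}$, with one vector $f$ per facet. For $x\in\mathbb R^d$ let $\hat x=(x,1)$. Define
$$\ell_f(x,s)=s-\langle f,x\rangle,\qquad C=\{y\in\mathbb R^{d+1}:\ell_f(y)\ge0\text{ for all }f\in\mathcal F\}.$$
Thus $C$ consists of the nonnegative multiples of the vectors $\hat x$ with $x\in\Omega$.

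The Hilbert distance between $p,q\in\operatorname{int}(\Omega)$ is half the logarithm of the cross ratio that they form with the endpoints of their chord. It is additive along segments. We use Birkhoff's equivalent formula [12, 20]:
$$d^H(p,q)=\frac12\ln\frac{\max_f \ell_f(\hat q)/\ell_f(\hat p)}{\min_f \ell_f(\hat q)/\ell_f(\hat p)}.\tag{1}$$

### 2.2 On Distances to Hyperplanes

A vector $w\in\mathbb R^{d+1}$ represents the hyperplane $h_w=\{x:\langle w,\hat x\rangle=0\}$. For $p\in\operatorname{int}(\Omega)$, let
$$I_p=\{u\in\mathbb R^{d+1}:\hat p+u\in C,\ \hat p-u\in C\},\qquad N_p(w)=\max_{u\in I_p}\langle w,u\rangle.$$
The set $I_p$ is the order interval familiar from the theory of cone metrics [20]. It is a bounded polytope, symmetric about the origin and containing it in its interior, so $N_p$ is a norm. For $\beta\ge0$, we have $u\in\beta I_p$ if and only if $\beta\hat p\pm u\in C$.

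► **Lemma 3.** *If $h_w$ meets $\operatorname{int}(\Omega)$, then $\tanh d^H(p,h_w)=|\langle w,\hat p\rangle|/N_p(w)$.*

**Proof.** Let $r\ge0$ and $t=\tanh r$, so that $e^{2r}=(1+t)/(1-t)$. By (1), $d^H(p,q)\le r$ if and only if some positive multiple $y$ of $\hat q$ satisfies
$$(1-t)\ell_f(\hat p)\le\ell_f(y)\le(1+t)\ell_f(\hat p)\quad\text{for all }f.$$
These inequalities say that $y\in\hat p+tI_p$. Since $t<1$, each such $y$ is a positive multiple of $\hat q$ for some $q\in\operatorname{int}(\Omega)$. Hence $h_w$ meets the ball of radius $r$ about $p$ exactly when $\langle w,\cdot\rangle$ vanishes somewhere on $\hat p+tI_p$. This happens exactly when $|\langle w,\hat p\rangle|\le tN_p(w)$. ◀

## 3 SVMs in the Hilbert Geometry

In this section we formulate an LP-type problem with one constraint per point, and we express its primitives in terms of $C$.

### 3.1 The LP-Type Problem

The optimal hyperplane need not be unique, so we fix a rule for breaking ties. Choose $a_0\in A$ and $b_0\in B$. For $S\subseteq A\cup B$, let $S^+=S\cup\{a_0,b_0\}$ and
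$$t(S)=\max_{w\ne0}\ \min_{p\in S^+}\frac{\sigma_p\langle w,\hat p\rangle}{N_p(w)}.$$
The maximum exists by compactness, and it is positive by strict separability. A maximizer separates $a_0$ from $b_0$. By Lemma 3, $t(S)<1$ is the hyperbolic tangent of the optimal margin for $S^+$. Let $w(S)$ be the unique shortest vector in the nonempty closed convex set
$$\{w:\ \langle w,\hat a_0\rangle=1,\ \ \sigma_p\langle w,\hat p\rangle\ge t(S)N_p(w)\text{ for all }p\in S^+\}.\tag{2}$$
The *value* of $S$ is the pair $(-t(S),|w(S)|)$, ordered lexicographically. A point $p$ *violates* $S$ if
$$\sigma_p\langle w(S),\hat p\rangle<t(S)\,N_p(w(S)).$$
Our goal is to compute $t(A\cup B)$ and $w(A\cup B)$.

Recall that a problem is of *LP-type* [27] if adding constraints never lowers the value, and if two nested sets of equal value have their values raised by the same constraints. Its *combinatorial dimension* is at most $k$ if every set has a subset of size at most $k$ with the same value.

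► **Lemma 4.** *This problem is of LP-type, with combinatorial dimension at most $2d+2$. Adding $p$ raises the value of $S$ if and only if $p$ violates $S$.*

**Proof.** The pair $(t(S),w(S))$ is the unique lexicographic minimizer of $(-t,|w|)$ subject to $\langle w,\hat a_0\rangle=1$ and $\sigma_p\langle w,\hat p\rangle\ge tN_p(w)$ for $p\in S^+$. This gives monotonicity and the last assertion. Nested sets of equal value have the same minimizer, and therefore the same violators.

Now fix $S$ and work in the $d$-dimensional space $\langle w,\hat a_0\rangle=1$. Each of the following systems of convex conditions is infeasible:

- $\sigma_p\langle w,\hat p\rangle>t(S)N_p(w)$ for $p\in S^+$;
- $\sigma_p\langle w,\hat p\rangle\ge t(S)N_p(w)$ for $p\in S^+$, together with $|w|<|w(S)|$.

By Helly's theorem, each remains infeasible when $S$ is replaced by a suitable subset of at most $d+1$ points. The union of the two subsets has the same value as $S$. ◀

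A *basis computation* finds $t(S)$ and $w(S)$ for a set $S$ of constant size. A *violation test* decides whether one point violates a given solution, and a *pass* finds all violators among the $n$ points. We use Clarkson's algorithm in its usual form, where one level of samples of size $O(\sqrt n)$ is placed on top of iterated reweighting.

► **Lemma 5** (Clarkson [14]; see also [17]). *An LP-type problem with $n$ constraints and constant combinatorial dimension can be solved using, in expectation, $O(1)$ passes, $O(\sqrt n\log n)$ further violation tests, $O(\log n)$ basis computations, and $O(n)$ additional time.*

### 3.2 Programs over the Cone

A *$C$-program* consists of the following data, all of constant description complexity:

- a closed convex polyhedron $X\subseteq\mathbb R^D$, where $D=O(1)$;
- affine maps $y_1,\dots,y_k:\mathbb R^D\to\mathbb R^{d+1}$, where $k=O(1)$;
- a semialgebraic function $\varphi:X\to\mathbb R$ that has closed convex sublevel sets and attains a minimum on every nonempty closed polyhedron in $X$.

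The task is to minimize $\varphi(x)$ over those $x\in X$ for which $y_i(x)\in C$ for all $i$. All the programs that we use are feasible.

► **Lemma 6.** *A violation test reduces to one $C$-program, and a basis computation reduces to two.*

**Proof.** For a violation test, minimize $\beta$ subject to $\beta\ge0$, $\langle w,u\rangle=1$, and $\beta\hat p\pm u\in C$. The optimum is $1/N_p(w)$.

For a basis computation, introduce variables $\alpha_p,\beta_p\ge0$ and $u_p\in\mathbb R^{d+1}$ for each $p\in S^+$. Both programs impose $\beta_p\hat p\pm u_p\in C$. Write
$$\xi=\sum_{p\in S^+}(\sigma_p\alpha_p\hat p+u_p).$$

*Computing $t(S)$.* Impose $\sum_p\alpha_p=1$, $\beta_p\le\alpha_p$, and $\xi=0$, and minimize
$$\varphi=\min\{t\ge0:\beta_p\le t\alpha_p\text{ for all }p\}.$$
The sublevel sets are polyhedra. Minima are attained because $\varphi$ depends only on $(\alpha,\beta)$, and a polyhedron in $X$ projects to a compact set of such pairs.

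For $t\in[0,1]$, a feasible point with $\varphi\le t$ exists if and only if
$$0\in\operatorname{conv}\bigcup_{p\in S^+}(\sigma_p\hat p+tI_p).$$
By the separation theorem, this holds if and only if no $w$ satisfies $\sigma_p\langle w,\hat p\rangle>tN_p(w)$ for all $p\in S^+$, that is, if and only if $t\ge t(S)$. So the optimum is $t(S)$.

*Computing $w(S)$.* Impose instead $\beta_p=t(S)\alpha_p$, and minimize $|\hat a_0+\xi|^2$. Minima are attained because linear images of polyhedra are closed. The vector $\xi$ ranges over the convex cone $\Xi$ generated by the sets $\sigma_p\hat p+t(S)I_p$. The inequalities in (2) say that $\langle w,\cdot\rangle\ge0$ on $\Xi$.

Let $\xi^*$ be optimal and put $v=\hat a_0+\xi^*$. First-order optimality gives $\langle v,\cdot\rangle\ge0$ on $\Xi$ and $\langle v,\xi^*\rangle=0$. In particular, $\langle v,\hat a_0\rangle=|v|^2$. Every $w$ in (2) satisfies $\langle w,v\rangle\ge1$, so $v\ne0$ and $|w|\ge1/|v|$. The vector $v/|v|^2$ lies in (2) and has length $1/|v|$. It is therefore $w(S)$. ◀

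## 4 Solving the LP-Type Problem

By Lemmas 5 and 6, it suffices to solve an expected $O(n)$ programs over the same cone.

Fix a $C$-program. For $G\subseteq\mathcal F$, let $X_G$ be the set of $x\in X$ with $\ell_f(y_i(x))\ge0$ for all $f\in G$ and all $i$. For a flat $\Pi$ that meets $X_G$, let $\operatorname{opt}(G,\Pi)$ be the unique lexicographic minimizer of $(\varphi(x),|x|)$ on $X_G\cap\Pi$. We omit $\Pi$ when it is $\mathbb R^D$.

The argument of Lemma 4 shows that at most $2D+2$ elements of $G$ determine this point, or certify that $X_G\cap\Pi$ is empty. Trying all such subsets computes $\operatorname{opt}(G,\Pi)$ in time polynomial in $|G|$.

### 4.1 Linear Oracles

A *linear oracle* is a deterministic procedure that, given $y\in\mathbb R^{d+1}$, either correctly reports that $y\in C$ or returns $f\in\mathcal F$ with $\ell_f(y)<0$. It may access $y$ only by testing the signs of adaptively chosen linear functions.

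► **Lemma 7.** *Given a linear oracle with running time $T\ge2$, a $C$-program can be solved in $T^{O(1)}$ time.*

**Proof.** Maintain a set $G\subseteq\mathcal F$, initially empty, and the best feasible point found so far. Let $\varphi^*$ be its objective value, initially $\infty$. The set
$$Q=\{x\in X_G:\varphi(x)<\varphi^*\}$$
is convex, only shrinks over time, and contains every better feasible point. We can decide whether $Q$ meets a flat $\Pi$ by computing $\operatorname{opt}(G,\Pi)$.

We describe a procedure $\mathrm{Clear}(\Pi)$ that makes $Q\cap\Pi$ empty. Calling it on $\mathbb R^D$ solves the program.

While $Q\cap\Pi\ne\emptyset$, let $x=\operatorname{opt}(G,\Pi)$, which lies in $Q$. Run the oracle on $y_1(x),\dots,y_k(x)$, stopping at the first rejection. Each test in this run evaluates the sign of an affine function of $x$. Call the test *open* if the zero set of that function meets $Q\cap\Pi$ but does not contain $\Pi$. By convexity, a test that is not open has the same outcome throughout $Q\cap\Pi$. There are three cases.

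1. The oracle accepts all $k$ vectors. Record $x$ as the best feasible point. Since $x$ minimizes $\varphi$ on $X_G\cap\Pi$, this empties $Q\cap\Pi$.
2. The oracle returns $f$, and no test is open. Every point of $Q\cap\Pi$ produces the same run and hence violates $f$. Adding $f$ to $G$ empties $Q\cap\Pi$.
3. Otherwise, let $g$ be the zero set of the first open test, and call $\mathrm{Clear}(\Pi\cap g)$.

After case 3, that test is no longer open, and neither are the earlier ones. So the position of the first open test strictly increases, and a call makes $O(T)$ iterations. Each recursive call lowers the dimension of the flat. There are thus $O(T^{D+1})$ iterations in all. This also bounds $|G|$, so each iteration takes $T^{O(1)}$ time. ◀

► **Lemma 8.** *For $d\le3$, a linear oracle with $T=O(\log m)$ can be built in $O(m)$ time. For $d=4$ and simplicial $\Omega$, one with $T=O(\log^2m)$ can be built in $O(m\log^2m)$ time.*

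**Proof.** Let $y=(x,s)$. If $x=0$, the sign of $s$ decides. Otherwise the facet hit by the ray from the origin through $x$ maximizes $\langle f,x\rangle$, so it suffices to find this facet and test $\ell_f(y)$.

Project the facets of $\Omega$ radially onto each facet of the cube $[-1,1]^d$. In $O(m)$ time this gives $2d$ convex subdivisions of dimension $d-1$ and size $O(m)$. We locate the projection of $x$ as follows:

- for $d=2$, by binary search;
- for $d=3$, by Kirkpatrick's structure [19], with $O(m)$ preprocessing and $O(\log m)$ query time;
- for $d=4$, by the structure of Preparata and Tamassia [26], with $O(m\log^2m)$ preprocessing and $O(\log^2m)$ query time.

These structures compare the projected point with fixed hyperplanes. Once the facet of the cube is known, each comparison is a linear test on $x$. ◀

Lemmas 5–8 prove Theorem 1(ii). For general $d$ we use the following oracle, which is constructed in Appendix A.

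► **Lemma 9.** *Under the hypotheses of Theorem 1(iii), a linear oracle can be built in $mL^{O(1)}$ bit operations. It makes $O(L)$ tests, whose coefficients have $O(L)$ bits, and performs $L^{O(1)}$ other bit operations.*

**Proof of Theorem 1(iii).** Combine Lemmas 5, 6, 7, and 9. It remains to bound the sizes of the numbers.

Each point $\operatorname{opt}(G,\Pi)$ is determined by the data of its program, $O(1)$ facets, and at most $D$ test hyperplanes. The data of a program consist of $O(1)$ input points and possibly $t(S)$ or $w(S)$. These dependencies have constant depth, because $t(S)$ is computed from input points alone, and $w(S)$ from input points and $t(S)$.

Every number that we construct is therefore defined by a first-order formula over the reals of constant size with $O(L)$-bit coefficients. Such numbers are algebraic of constant degree, and they can be computed and compared exactly in $L^{O(1)}$ bit operations [9]. The algorithm outputs $t(A\cup B)$ and $w(A\cup B)$ in this exact form. ◀

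### 4.2 Dimensions Two and Three

To obtain a single logarithmic factor, we perform passes by a separate method. Barba and Langerman [8] show that convex polytopes of complexity $O(m)$ in $\mathbb R^2$ or $\mathbb R^3$ can be preprocessed individually in $O(m)$ time, after which any two translates can be tested for intersection in $O(\log m)$ time.

► **Lemma 10.** *For $d\le3$, a pass takes $O(n\log m+m)$ time.*

**Proof.** Let $(t,w)$ be the current solution, and let $\tau=(1-t)/(2t)>0$. We treat the points of $A$. For $B$, replace $w$ by $-w$.

A point with $\langle w,\hat p\rangle\le0$ is a violator. For any other point, put
$$p'=\hat p/\langle w,\hat p\rangle,\qquad J=C\cap(p'-C).$$
Then $I_p/\langle w,\hat p\rangle=\{2y-p':y\in J\}$. So $p$ is a violator if and only if some $y\in J$ satisfies $1+t(2\langle w,y\rangle-1)<0$, that is, $\langle w,y\rangle<-\tau$. The convex body $J$ is full-dimensional and contains $0$. The condition therefore holds if and only if the interior of $J$ meets the hyperplane $\langle w,\cdot\rangle=-\tau$.

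Consider the slices
$$W^-=\{y\in C:\langle w,y\rangle=-\tau\},\qquad W^+=\{y\in C:\langle w,y\rangle=1+\tau\}.$$
Both meet the interior of $C$, because $h_w$ separates $a_0$ from $b_0$. Neither depends on $p$. We have shown that $p$ is a violator if and only if $p'$ is the sum of relative interior points of $W^-$ and $W^+$.

The last coordinate of either summand is smaller than that of $p'$. We may thus truncate both slices at one sufficiently large value of the last coordinate without affecting any of the points. Each truncated slice is a projective image of the intersection of $\Omega$ with a halfspace. It is a $d$-polytope of complexity $O(m)$ and can be built in $O(m)$ time. Preprocess $W^-$ and $-W^+$ for intersection queries.

We must decide whether $p'$ is in the relative interior of $W^-+W^+$. Let $e_1,\dots,e_d$ be a basis of $w^\perp$. The answer is yes if and only if, for all sufficiently small $\eta>0$, the polytope $W^-$ meets each of the $2d$ translates $p'\pm\eta e_j-W^+$. We run these queries with $\eta$ as a symbolic infinitesimal, which multiplies the cost of each constant-size predicate by a constant. Each point takes $O(\log m)$ time. ◀

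**Proof of Theorem 1(i).** Use Lemma 10 for the passes in Lemma 5, and Lemmas 6–8 for the other operations. The expected time is
$$O\big(n\log m+m+\sqrt n\,\log n\,\log^{O(1)}m\big).$$
The last term is $O(n^{2/3}m^{1/3})$, which is $O(n+m)$. ◀

### 4.3 Polytopes Given by Their Facets

Let $d\ge4$ and $b=\lfloor d/2\rfloor$. We use the halfspace range reporting structure of Agarwal and Matoušek [5]. For $F$ points in $\mathbb R^d$, any $M\in[F,F^b]$, and any fixed $\delta>0$, it takes $O(M^{1+\delta})$ preprocessing time. It reports the points in a query halfspace in $O((F/M^{1/b})\log F)$ time plus the size of the output. The facets violated by a vector $(x,s)$ are the points $f\in\mathcal F$ in the halfspace $\langle f,x\rangle>s$.

**Proof of Theorem 1(iv).** Let $\mathcal F_0=\mathcal F$ and $J=\lceil1/\delta\rceil$. For $1\le j\le J$, form $\mathcal F_j$ by keeping each element of $\mathcal F_{j-1}$ independently with probability $F^{-\delta}$. Let $\mathcal F_{J+1}=\emptyset$. Build a reporting structure for each $\mathcal F_j$, with parameter $\min(M,|\mathcal F_j|^b)$.

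Halfspaces cut out $O(F^{d+1})$ subsets of $\mathcal F$, and $\mathcal F_J$ has expected size at most one. By a union bound and a Chernoff bound, for any constant $c$ the following holds with probability at least $1-F^{-c}$:

> For every $j$, each vector that violates no facet of $\mathcal F_{j+1}$ violates $O(F^\delta\log F)$ facets of $\mathcal F_j$.

To compute $\operatorname{opt}(\mathcal F_j\cup G)$ for $j=J+1$, use exhaustive search. For smaller $j$, repeat the following steps. Recursively compute $x=\operatorname{opt}(\mathcal F_{j+1}\cup G)$, and report the set $V$ of facets in $\mathcal F_j$ violated by some $y_i(x)$. If $V$ is empty, return $x$. Otherwise add $V$ to a local copy of $G$.

Fix a set of at most $2D+2$ facets that determines the desired optimum. If $x$ satisfies all of them, then by uniqueness it is that optimum. So every unsuccessful iteration adds a new one of them to $G$, and there are $O(1)$ iterations.

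The recursion has constant depth. A program therefore requires $O(1)$ reporting queries and $O(1)$ exhaustive searches on $O(F^\delta\log F)$ facets, for a cost of $O(F^{1+O(\delta)}/M^{1/b})$. If the sampling property fails, the procedure is still correct and takes $F^{O(1)}$ time. For large $c$, this contributes $O(1)$ per program in expectation.

The total expected time is $O\big(F^{O(\delta)}(M+nF/M^{1/b})\big)$. Choose $M$ to be the number in $[F,F^b]$ nearest to $(nF)^{b/(b+1)}$, and take $\delta$ small enough in terms of $\varepsilon$. ◀

## 5 Lower Bounds

Both parts of Theorem 2 come from one construction. It uses only the returned hyperplane, so it also applies to algorithms that do not report the margin.

**Proof of Theorem 2.** We begin with (ii). Let $q_1,\dots,q_n\in\mathbb R^{d-1}$ be the points, $c_1,\dots,c_m$ the sites, and $\Delta$ the given distance. After scaling, the points and sites lie in the unit ball, and we may assume $\Delta\le2$. Define
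$$\psi_j(x)=6-2\langle c_j,x\rangle+|c_j|^2,\qquad \psi(x)=\min_j\psi_j(x)=6-|x|^2+\min_j|x-c_j|^2,$$
$$\Omega=\{(x,z)\in\mathbb R^{d-1}\times\mathbb R:\ \|x\|_\infty\le2,\ |z|\le\psi(x)\}.$$
This polytope has at most $2m+2d-2$ facets. Let $h_0$ be the hyperplane $z=0$. For an interior point $p=(x,z)$, we claim that
$$\tanh d^H(p,h_0)=|z|/\psi(x).\tag{3}$$
The vertical chord shows that $(x,0)$ is at this distance from $p$. Conversely, choose $j$ with $\psi_j(x)=\psi(x)$. The two facet functions $\psi_j\pm z$ agree on $h_0$, so by (1) no point of $h_0$ is closer.

For each $i$, place the point $\big(q_i,(6-|q_i|^2+\Delta^2)/2\big)$ in $A$. It lies in the interior of $\Omega$, since $\Delta^2<6-|q_i|^2$. Let $r_0=\operatorname{artanh}(1/2)$. By (3), its distance to $h_0$ is at least $r_0$ if and only if $q_i$ is within $\Delta$ of a site.

Next choose $d$ affinely independent points $o_1,\dots,o_d$ in the unit ball of $\mathbb R^{d-1}$. Add $(o_k,\psi(o_k)/2)$ to $A$ and $(o_k,-\psi(o_k)/2)$ to $B$. On the segment joining such a pair, only $(o_k,0)$ is at distance at least $r_0$ from both ends. So $h_0$ is the only separating hyperplane that can have margin at least $r_0$.

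If every $q_i$ is within $\Delta$ of a site, then $h_0$ has margin $r_0$ and is the unique optimum. Otherwise its margin is below $r_0$ and is attained only by points of $A$. Lowering $h_0$ slightly strictly increases its distance from every point of $A$, by additivity along segments. By continuity, its distances from $B$ stay above the old margin. Hence $h_0$ is not optimal. The answer is thus yes exactly when the SVM algorithm returns $h_0$, which proves (ii).

For (i), take $c_j=(j/m)e_1$, $\Delta=1/(4m)$, and $q_i=\lambda_ie_1$ with $\lambda_i\in[0,1]$. Now $\Omega$ is a fixed product of a polygon and a $(d-2)$-cube, with $O(m)$ faces. The yes-instances form a subset of $[0,1]^n$ with $m^n$ connected components. Choose one input from each.

By Ben-Or's argument [10], the inputs that follow one computation path of length at most $s$ form a set with $2^{O(s+n)}$ components. This also holds when roots of constant-degree polynomials are allowed, since each such step adds $O(1)$ variables, branches, and constant-degree conditions. There are $2^{O(s)}$ such paths. A correct deterministic tree therefore stops within $s$ steps on only $2^{O(s+n)}$ of the chosen inputs. For large $m$, its average running time on them is $\Omega(n\log m)$.

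Averaging over the random choices extends this to zero-error randomized trees. The $2d$ added points change the number of points by at most a constant factor. ◀

## 6 Conclusions

We have determined the expected complexity of the Hilbert SVM problem in dimensions two and three for $n\ge m/\log m$. For simplicial polytopes, we have obtained near-linear bounds in dimension four, and in every fixed dimension when the coordinates have polylogarithmically many bits.

We have not obtained a near-linear bound for arbitrary real input when $d\ge5$. By Lemma 7, it would follow from a linear oracle with polylogarithmic query time and near-linear preprocessing. It would also be interesting to match Theorem 1(i) deterministically, and to reduce the large exponents that parametric search contributes to parts (ii) and (iii).

## A The Linear Oracle for Bounded Precision

This appendix proves Lemma 9. We first build a structure that approximately maximizes $\langle f,x\rangle$ over $f\in\mathcal F$, and then make it exact by rounding the query.

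We begin by centering $\Omega$. Take a full-dimensional simplex spanned by vertices of $\Omega$. While some vertex of $\Omega$ has a barycentric coordinate of absolute value greater than $2$, exchange it for the corresponding vertex of the simplex. Each exchange at least doubles the volume, so there are $O(L)$ exchanges.

Move the origin to the centroid of the final simplex, and let $\kappa=2d+1$. If $x\in\Omega$ has barycentric coordinates $\lambda_i\le2$, then $-x/\kappa$ has coordinates $\frac1{d+1}-\frac1\kappa\big(\lambda_i-\frac1{d+1}\big)\ge0$, so it lies in $\Omega$. Hence
$$-\kappa\le\langle f,x\rangle\le1\qquad(x\in\Omega,\ f\in\mathcal F).\tag{4}$$
All vertices, points, and facet vectors now have $O(L)$ bits. Write $\gamma(x)=\max_f\langle f,x\rangle$, so that $\partial\Omega=\{\gamma=1\}$.

### A.1 Distances on the Boundary

Fix an integer $K\ge L$. For $0\le k\le K$, let $\varepsilon_k=2^{-k}$ and $s^k_f(x)=1+\varepsilon_k-\langle f,x\rangle$. For $x,z\in\partial\Omega$ and $u\in\mathbb R^d$, define
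$$\rho_k(x,z)=\max_f\left|\ln\frac{s_f^k(x)}{s_f^k(z)}\right|,\qquad\|u\|_{z,k}=\max_f\frac{|\langle f,u\rangle|}{s^k_f(z)}.$$
Here $\rho_k$ is the Thompson metric of $(1+\varepsilon_k)\Omega$. The unit ball of the norm, translated to $z$, is the Macbeath region of $z$ in that body.

► **Lemma 11.** *The following hold on $\partial\Omega$.*

- *(i) If either of $\rho_k(x,z)$ and $\|x-z\|_{z,k}$ is at most $1/2$, then the other is at most twice as large.*
- *(ii) $\rho_0\le\ln(\kappa+2)$, and $\rho_{k-1}\le\rho_k\le\rho_{k-1}+\ln2$.*
- *(iii) For constant $R$ and $0<\theta\le1$, a set of points within $\rho_k$-distance $R$ of $z$, with pairwise distances at least $\theta$, has size $O(\theta^{-d})$.*

**Proof.** Part (i) follows from the identity $\|x-z\|_{z,k}=\max_f|s^k_f(x)/s_f^k(z)-1|$.

For (ii), we have $1\le s_f^0\le\kappa+2$ by (4), and $s_f^{k-1}/2\le s_f^k\le s_f^{k-1}$. The inequality $\rho_{k-1}\le\rho_k$ holds because adding the same positive number to two positive numbers moves their ratio toward $1$.

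For (iii), the points lie within $\|\cdot\|_{z,k}$-distance $e^R$ of $z$. Each satisfies $s_f^k\ge e^{-R}s_f^k(z)$, so the mean value theorem gives $\rho_k(x,x')\le e^R\|x-x'\|_{z,k}$ for any two of them. The bound follows by comparing volumes of balls in this norm. ◀

Evaluating these quantities involves all the facets, so we need a cheaper substitute. A *frame* for $(z,k)$ is a set of $d$ facets $f_1,\dots,f_d$ such that
$$|u|_{z,k}:=4d\,\max_i\frac{|\langle f_i,u\rangle|}{s^k_{f_i}(z)}\ \ge\ \|u\|_{z,k}\qquad\text{for all }u.$$
Clearly also $|u|_{z,k}\le4d\|u\|_{z,k}$. Frames are constructed in Section A.2. Given a frame and a facet $f_z$ containing $z$, define
$$\delta_k(z,x)=\left|\frac{x}{\langle f_z,x\rangle}-z\right|_{z,k}$$
if $\langle f_z,x\rangle>0$, and $\delta_k(z,x)=\infty$ otherwise. This takes $O(1)$ arithmetic operations, and it is unchanged by positive scaling of $x$. Let $\Lambda=8d(2\kappa+1)$.

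► **Lemma 12.** *Let $x,z\in\partial\Omega$. If either of $\rho_k(x,z)$ and $\delta_k(z,x)$ is at most $1/\Lambda$, then the other is at most $\Lambda$ times as large. Moreover, $\delta_k(z,x)\le1/\Lambda$ implies $\gamma(x)\le(1+\varepsilon_k/4)\langle f_z,x\rangle$.*

**Proof.** We drop the subscripts on $\rho,\delta,\varepsilon$, and the norm, and put $g=\langle f_z,x\rangle\le1$. By (4), $\|x\|\le\kappa/\varepsilon$.

Suppose that $\rho\le1/\Lambda$. Then $\theta:=\|x-z\|\le2\rho\le1/2$. Since $s^k_{f_z}(z)=\varepsilon$, we have $1-g\le\varepsilon\theta$, and so $g\ge1/2$. Hence $\|x/g-x\|\le2\kappa\theta$, and
$$\delta\le4d(2\kappa+1)\theta\le\Lambda\rho.$$

Suppose instead that $\delta\le1/\Lambda$. Then $\|x/g-z\|\le\delta$, so every facet satisfies
$$\langle f,x/g\rangle\le\langle f,z\rangle+\delta(1+\varepsilon-\langle f,z\rangle)\le1+\delta\varepsilon.$$
As $\gamma(x)=1$, this gives $1/g\le1+\delta\varepsilon$, which proves the last assertion. It also gives $\|x/g-x\|\le\kappa\delta$. Thus $\|x-z\|\le(\kappa+1)\delta\le1/2$, and $\rho\le2(\kappa+1)\delta\le\Lambda\delta$. ◀

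Let $\zeta=1/((K+2)\Lambda^2)$. The next lemma is where we use that the facets are simplices.

► **Lemma 13.** *In $mK^{O(1)}$ bit operations we can list a set $Z\subset\partial\Omega$ of $mK^{O(1)}$ points, each with $O(K)$ bits and a facet containing it, such that every $x\in\partial\Omega$ satisfies $\rho_K(x,z)\le\zeta$ for some $z\in Z$.*

**Proof.** Let $\eta$ be the largest power of two not exceeding $\zeta/(d(\kappa+1))$, and let
$$\Gamma=\{(1+i\eta)2^{-j}:\ i,j\in\mathbb Z,\ 0\le i<1/\eta,\ \eta\varepsilon_K\le2^{-j}\le1\}.$$
This set has $O(K^2)$ elements. For each facet with vertices $v_1,\dots,v_d$ and each $\omega\in\Gamma^d$, put $\sum_i\omega_iv_i/\sum_i\omega_i$ in $Z$.

Given a convex combination $x=\sum_i\lambda_iv_i$, round each $\lambda_i$ up to $\omega_i\in\Gamma$, and let $z$ be the resulting point of $Z$. Then
$$\lambda_i\le\omega_i\le(1+\eta)\lambda_i+\eta\varepsilon_K,\qquad 1\le\sum_i\omega_i\le1+(d+1)\eta.$$
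For any facet $f$, the affine function $a=1-\langle f,\cdot\rangle$ takes values in $[0,\kappa+1]$ on $\Omega$. Therefore
$$\frac{a(x)}{1+(d+1)\eta}\le a(z)\le(1+\eta)a(x)+d(\kappa+1)\eta\varepsilon_K.$$
Adding $\varepsilon_K$ shows that $s_f^K(x)$ and $s^K_f(z)$ differ by a factor of at most $1+d(\kappa+1)\eta\le e^\zeta$. ◀

### A.2 Search Procedure

► **Lemma 14.** *In $mK^{O(1)}$ bit operations we can build a structure that, given a nonzero rational vector $x$ with $O(K)$ bits, returns in $K^{O(1)}$ bit operations a facet $f$ with $\gamma(x)\le(1+2^{-K})\langle f,x\rangle$.*

**Proof.** We build a forest with levels $0,\dots,K$. The nodes of level $k$ form a set $Z_k\subseteq Z$, and each stores a frame for that level. Every $y\in Z$ is assigned a representative $\pi_k(y)\in Z_k$ with $\rho_k(y,\pi_k(y))\le\zeta$. The parent of a node $z$ of level $k\ge1$ is $\pi_{k-1}(z)$.

*Searching.* A node $z$ of level $j$ *accepts* $x$ if $\delta_j(z,x)\le1/\Lambda$. A search inspects all roots and, recursively, all children of inspected nodes that accept. For the analysis, scale $x$ onto $\partial\Omega$. The following holds even while level $k$ is under construction.

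> (∗) Every existing node $z$ of level $k$ with $\rho_k(x,z)\le2\zeta$ is inspected and accepts.

To see this, let $z_j$ be its ancestor at level $j$, with $z_k=z$. By Lemma 11(ii),
$$\rho_j(x,z_j)\le\rho_j(x,z_{j+1})+\zeta\le\rho_{j+1}(x,z_{j+1})+\zeta.$$
So $\rho_j(x,z_j)\le(K+2)\zeta=1/\Lambda^2$ for all $j$, and each $z_j$ accepts by Lemma 12.

Once level $k$ is complete, Lemma 13 provides $y\in Z$ with $\rho_k(x,y)\le\zeta$, and (∗) applies to $\pi_k(y)$. The search thus finds an accepting node of level $k$. By Lemma 12, the facet $f$ of any such node satisfies
$$\gamma(x)\le(1+\varepsilon_k/4)\langle f,x\rangle.\tag{5}$$

*Building level $k$.* Search for each $y\in Z$ in turn. If some inspected node $z$ of level $k$ has $\delta_k(z,y)\le\zeta/\Lambda$, set $\pi_k(y)=z$. Lemma 12 gives $\rho_k(y,z)\le\zeta$, as required. Otherwise add $y$ to $Z_k$, set $\pi_k(y)=y$, and compute its frame.

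If an existing node $z$ has $\rho_k(y,z)\le\zeta/\Lambda^2$, then by (∗) and Lemma 12 the first case occurs. The points of $Z_k$ therefore have pairwise $\rho_k$-distances greater than $\zeta/\Lambda^2$.

*Cost of a search.* An inspected node $z$ of level $j\ge1$ has an accepting parent. Lemma 12 gives $\rho_{j-1}(x,z)\le1+\zeta$, and so $\rho_j(x,z)\le1+\zeta+\ln2$. All roots are within $\rho_0$-distance $\ln(\kappa+2)$ of $x$. By Lemma 11(iii), the search inspects $O(K^d)$ nodes per level.

*Computing a frame.* Consider a new node $z$ of level $k$, and write $\varepsilon=\varepsilon_k$. For any $y\ne0$, we can find a facet $f$ with $\gamma(y)\le(1+\varepsilon/2)\langle f,y\rangle$. For $k\ge1$ this is (5) at the completed level $k-1$. For the $O(K^d)$ roots, we scan $\mathcal F$.

Start with a fixed set of linearly independent facets $f_1,\dots,f_d$. Let $g_i=f_i/s^k_{f_i}(z)$, and let $u_1,\dots,u_d$ be the basis dual to the $g_i$. Query each nonzero point $y=z\pm u_j/2$.

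If the returned facet has $\langle f,y\rangle\ge1+\varepsilon$, then $|\langle f,u_j\rangle|\ge2s_f^k(z)$. In that case replace $f_j$ by $f$, recompute the dual basis, and repeat. The replacement at least doubles $|\det(g_1,\dots,g_d)|$. This determinant lies between $2^{-O(K)}$ and $2^{O(K)}$, so there are $O(K)$ replacements.

When no replacement applies, we have $\gamma(z\pm u_j/2)\le(1+\varepsilon/2)(1+\varepsilon)\le1+2\varepsilon$ for every $j$. Since $\gamma$ is convex and $\gamma(z)=1$, it follows that $\gamma(z\pm u_j/4)\le1+\varepsilon$. This means that $\|u_j\|_{z,k}\le4$. Expanding $u=\sum_j\langle g_j,u\rangle u_j$ gives $\|u\|_{z,k}\le4d\max_j|\langle g_j,u\rangle|$, so the $f_j$ form a frame.

There are at most $(K+1)|Z|$ nodes, and all numbers involved have $O(K)$ bits. The time bounds follow, and (5) with $k=K$ gives the stated accuracy. ◀

### A.3 Exact Queries

The queries made in Lemma 7 need not be rational. We replace each by a short integer vector that gives the same sign to every $\ell_f$. This is the procedure of Frank and Tardos [16], which we spell out to verify that it needs only linear tests.

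We use the following result of Lenstra, Lenstra, and Lovász [21]. Given a rational vector $\alpha\in\mathbb Q^e$ and a rational $\theta\in(0,1)$, one can find in polynomial time an integer $1\le q\le2^{e^2}\theta^{-e}$ and an integer vector $v$ with $\|q\alpha-v\|_\infty\le\theta$.

**Proof of Lemma 9.** Let $e=d+1$. Scale each $\ell_f$ by a positive number so that it becomes $\langle a,\cdot\rangle$ for an integer vector $a$. There is an integer $U=2^{O(L)}$ with $\|a\|_1\le U$ for all of these vectors. Let $q_0=2^{e^2}(3U)^e$.

Given the query $y$, set $y^{(1)}=y$. While $y^{(i)}\ne0$, perform the following steps.

1. Find a coordinate of $y^{(i)}$ of largest absolute value $\mu_i$, and its sign.
2. By binary search, find a rational vector $\alpha$ with $\|\alpha-y^{(i)}/\mu_i\|_\infty\le1/(3Uq_0)$.
3. Apply the result above with $\theta=1/(3U)$ to obtain $q_i\le q_0$ and $v_i$. Set $y^{(i+1)}=q_iy^{(i)}-\mu_iv_i$.

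Then $\|y^{(i+1)}\|_\infty<\mu_i/U$. In a coordinate where $y^{(i)}$ is $0$ or $\pm\mu_i$, the entry of $y^{(i+1)}$ is an integer multiple of $\mu_i$, so it vanishes. There are thus at most $e$ rounds.

Given the outcomes of the earlier tests, $y^{(i)}$ and $\mu_i$ are linear functions of $y$ with $O(L)$-bit integer coefficients. The procedure therefore accesses $y$ only through $O(L)$ linear tests with $O(L)$-bit coefficients.

For each of the vectors $a$,
$$q_i\langle a,y^{(i)}\rangle=\mu_i\langle a,v_i\rangle+\langle a,y^{(i+1)}\rangle,\qquad|\langle a,y^{(i+1)}\rangle|<\mu_i.$$
Hence $\langle a,y\rangle$ has the sign of the first nonzero integer $\langle a,v_i\rangle$, and it is zero if there is none. Since $|\langle a,v_i\rangle|\le Uq_0$, the integer vector
$$\tilde y=\sum_i(2Uq_0)^{e-i}v_i$$
gives every $\ell_f$ the same sign as $y$ does. It has $O(L)$ bits, independently of $K$.

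Write $\tilde y=(x,s)$. If $x=0$, the sign of $s$ answers the query. Otherwise the values $\langle f,x\rangle$ are rationals with $O(L)$ bits. Take $K$ to be a sufficiently large constant multiple of $L$. Then any two distinct positive values differ by a factor greater than $1+2^{-K}$, so the facet $f$ returned by Lemma 14 maximizes $\langle f,x\rangle$ exactly. The oracle returns $f$ if $\ell_f(\tilde y)<0$, and otherwise reports that $y\in C$. ◀
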